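# The Probe Exponent of Local Clustering over Sparse Attributed Block Models with Small Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a graph and a seed node, local graph clustering (LGC) looks for the seed's cluster at a cost comparable to its size $k$. Ground-truth clusters often have high conductance, and recent methods compensate with node attributes. It has been unclear how informative the attributes must be for this to work at local cost.

This paper answers the question in a sparse block model with constant expected degree $d$ and within-block degree $a\in(1,d)$. Attributes are independent, with known laws $P$ in the target and $Q$ elsewhere, and $dP/dQ$ has finite moments. We define an exponent $\xi\ge1$ from Rényi divergences between attributed neighborhoods. On graphs with at least $k^{2\xi+\delta}$ nodes, for any fixed $\delta>0$, reaching a constant expected F1 score costs $k^{\xi+o(1)}$ probes. The results comprise (i) BASS, a bidirectional search that attains this exponent, (ii) a matching lower bound for all adaptive algorithms, even with unlimited attribute preprocessing, and (iii) a closed-form threshold for linear time at large degree. For Gaussian attributes and $d\ge21a^4$, the exponent is discontinuous: an arbitrarily small gain in signal can turn a polynomially superlinear problem into a linear one.

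## I. Introduction

Local graph clustering (LGC) extracts one cluster around a seed node while reading little of the graph. The standard methods diffuse mass from the seed by random walks or flows [2]–[5], and their guarantees are informative when few edges leave the cluster. Real clusters often violate this premise. Zheng, Yang and Xu [1] report ground-truth conductances of $0.765$ on *Flickr* and $0.649$ on *Yelp*.

Node attributes are a natural remedy. The LACA method of [1] preprocesses the attribute matrix and ranks nodes by an attribute-aware meeting score of two random walks. It performs well empirically, but its analysis concerns the approximation of that score, and graphs with poor structure are left as a limitation. Existing recovery theorems for attributed LGC give sufficient conditions for particular algorithms. They need an attribute signal that grows with the graph [7] or degrees that grow with the cluster [8]. This leaves a basic question:

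> When most edges leave the cluster and each attribute carries a constant amount of information, what does recovery cost, and when do attributes bring that cost down to the size of the cluster?

We settle the exponent of this cost in a constant-degree block model with polynomially small blocks, in which the nodes outside the target share one attribute law (Theorem III.1). The conductance may be any constant in $(0,1)$.

The answer has two ingredients. First, as long as the explored part of the target is a tree, a search of $M$ nodes can contain about $M^{1/\rho}$ target nodes and no more. The number $\rho$ depends on the Rényi divergences of the *whole attributed neighborhood* of a node. Second, two searches meet once each contains about $\sqrt k$ target nodes, and their meetings certify membership. The optimal cost is therefore $k^{\xi+o(1)}$ with $\xi=\max\{1,\rho/2\}$, provided that the graph has at least $k^{2\xi+\delta}$ nodes.

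Our algorithm BASS (Bidirectional Attribute-Steered Search) attains this exponent without preprocessing. The lower bound allows free access to all attributes, so it covers methods such as LACA.

The formula has two concrete consequences. Suppose the structural signal $\tau=a^2/d$ is below $1$. Then linear time is impossible if
$$\ln\big(1+\chi^2(P\|Q)\big)<\tau-1-\ln\tau,$$
and it is possible at large degree if the reverse strict inequality holds (Theorem VI.2). Moreover, with Gaussian attributes and $d\ge21a^4$, locality returns abruptly at a critical signal strength, and the drop in the exponent can be arbitrarily large (Theorem VI.3).

## II. Problem Formulation

### A. Notations and Terminology

Nodes of the target cluster $\mathcal C$ are called *members*. A *probe* of a node returns its neighbor list. A node is *seen* if it is the seed, has been probed, or has appeared in such a list. A seen node that has not been probed is *fresh*. The quality of an output $S$ is $F_1(S)=2|S\cap\mathcal C|/(|S|+|\mathcal C|)$.

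Limits are taken as $k\to\infty$ with $a,d,P,Q$ fixed, unless stated otherwise. The notation $\tilde O$ hides polylogarithmic factors, and "w.h.p." means with probability $1-o(1)$.

**Table I. Main symbols.**

| Notation | Description |
|---|---|
| $n,\ k$ | Number of nodes; size of a block |
| $d,\ a,\ \theta$ | Expected degree; within-block degree; $\theta=a/d$ |
| $P,\ Q,\ L$ | Attribute laws of members and non-members; $L=dP/dQ$ |
| $\chi_p,\ \tau_p$ | $\mathbb E_QL^p$ and $d\theta^p$ |
| $\mathbb P,\ \mathbb Q$ | Laws of the planted and null attributed trees |
| $\kappa,\ \rho,\ \xi$ | The exponents in Eq. (3) |

### B. Attributed Block Model

Fix $1<a<d$ and laws $P\ll Q$ with $\chi_p<\infty$ for all $p\ge1$. Examples are Gaussians with a common nonsingular covariance, and any pair $P\ll Q$ on a finite alphabet.

The $n$ nodes of $\mathcal G$ are split uniformly at random into blocks of size $k$. Independently, each pair in the same block is joined with probability $a/k$, and each other pair with probability $(d-a)/n$. One block is the target $\mathcal C$, and the seed $v_s$ is uniform in $\mathcal C$. Attributes $x_v$ are independent, with law $P$ on $\mathcal C$ and $Q$ elsewhere. When $n/k\to\infty$, the conductance of $\mathcal C$ tends to $1-\theta$.

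### C. Neighborhood Divergence

Consider a Galton–Watson tree with root $o$ and $\mathrm{Poi}(d)$ offspring. In the *null tree* $\mathbb Q$, every attribute has law $Q$. In the *planted tree* $\mathbb P$, each edge is independently internal with probability $\theta$. The members are the nodes joined to $o$ by internal edges, and their attributes have law $P$ instead. Memberships are hidden.

The *$r$-view* of a tree is its shape down to depth $r$, together with its attributes at depths less than $r$. Let $Z_r$ be the likelihood ratio of the $r$-view under $\mathbb P$ against $\mathbb Q$, and let $Z_r^u$ be the same function of the subtree at $u$. Then $Z_0=1$ and
$$Z_{r+1}=L(x_o)\prod_{u\text{ child of }o}(1-\theta+\theta Z_r^u).\tag{1}$$
The moments $m_r(p)=\mathbb E_{\mathbb Q}Z_r^p$ are finite, since
$$m_{r+1}(p)=\chi_p\exp\!\big(d\,[\mathbb E_{\mathbb Q}(1-\theta+\theta Z_r)^p-1]\big).\tag{2}$$
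As $Z_r$ is a $\mathbb Q$-martingale, $m_r(p)$ increases to a limit $m(p)\le\infty$ for every $p\ge1$. Put $\Lambda_r(p)=\tau_pm_r(p)$ and $\Lambda(p)=\tau_pm(p)$, and define
$$\kappa=\inf\{p\ge1:\Lambda(p)\le1\},\qquad \rho=\frac{\kappa}{\kappa-1},\qquad \xi=\max\{1,\rho/2\}.\tag{3}$$
If the set is empty, then $\kappa=\infty$ and $\rho=1$. The function $\Lambda$ is lower semicontinuous and $\Lambda(1)=a$. Hence $\kappa>1$, and a finite infimum is attained.

**Remark.** Let $D_p=\ln m(p)/(p-1)$ be the Rényi divergence between the two trees. Then $\rho$ is the largest $\varrho>1$, if one exists, with
$$\varrho\ln a+D_{\varrho/(\varrho-1)}\le\ln d .$$
In particular $\rho\le\ln d/\ln a$, with equality when $P=Q$.

### D. Problem Statement

An algorithm receives $v_s$, the model parameters and the entire attribute matrix, which it may preprocess for free. It then probes arbitrary nodes adaptively and outputs a set $S$. We ask how many probes are needed to keep $\mathbb EF_1(S)$ bounded away from zero. In running times, arithmetic, dictionary operations and evaluations of $L$ have unit cost.

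At constant degree a block is disconnected, so we aim at partial recovery. Let $\zeta>0$ solve $\zeta=1-e^{-a\zeta}$, and put $\beta(a)=\Pr[\mathrm{Poi}(a\zeta)\ge2]$. This is the probability that two children of the root of a $\mathrm{Poi}(a)$ tree have infinite subtrees. It is positive and tends to $1$ as $a$ grows.

## III. Solution Overview

### A. Main Result

**Theorem III.1.** *In the model of Section II-B, suppose that $n\ge k^{2\xi+\delta}$ for a fixed $\delta>0$. Fix $\epsilon,\eta>0$.*

1. *BASS runs in time $O(k^{\xi+\epsilon})$, and in time $O(k)$ if $\kappa>2$. Its output satisfies $S\subseteq\mathcal C$ w.h.p. For large $k$, it satisfies $|S|\ge(\beta(a)-\eta)k$ with probability at least $\beta(a)-\eta$.*
2. *Every randomized algorithm that makes at most $k^{\xi-\epsilon}$ probes has $\mathbb EF_1(S)\to0$.*

All proofs are given in the Appendix.

### B. Problem Transformation

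We first remove $n$ from the problem. The *block tree* $\mathcal G^\infty$ starts with the target block. Each block is an independent $G(k,a/k)$ graph. Each node has $\mathrm{Poi}(d-a)$ further edges, and each of them leads to a node of a new block. Attributes are assigned as before. Every edge between blocks is thus a bridge.

A *crawler* is an algorithm that probes only seen nodes and reads only their attributes. It receives new neighbors in random order and uses node names only to recognize nodes it has already seen.

**Lemma III.2.** *Suppose that $(T+k)^2\le n^{1-c}$ for a fixed $c>0$.*

1. *The runs of a $T$-probe crawler on $\mathcal G$ and on $\mathcal G^\infty$ can be coupled to agree w.h.p., including the memberships of seen nodes.*
2. *For every $T$-probe algorithm on $\mathcal G$, with output $S$, there is a $T$-probe crawler on $\mathcal G^\infty$ whose number $N$ of seen members satisfies $\mathbb EF_1(S)\le2\,\mathbb EN/k+o(1)$.*

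Sections IV and V give the upper and lower bounds on $\mathcal G^\infty$. Section VI evaluates the exponent.

## IV. The BASS Approach

### A. Attribute-Steered Selection

**Basic Idea.** Each level of an unguided search multiplies the list size by $d$ but the number of members only by $a$. We prune the list using the evidence along each path and in the subtrees beside it.

**Details.** Let $v$ have depth $|v|=j$ and root path $v_0,\dots,v_j$. For $i<j$, let $\mathcal T_i$ be the subtree at $v_i$ with the branch through $v_{i+1}$ removed. Let $\mathcal T_j$ be the subtree at $v$. The *score* of $v$ with lookahead $r$ is
$$W_v=\prod_{i<j}\theta\,Z_r(\mathcal T_i).\tag{4}$$

An *$(A,B)$-selector of depth $\ell$* is a rule that chooses at most $B$ nodes of depth $\ell$ from an $\ell$-view, and that chooses $A$ members in expectation under $\mathbb P$. Repeatedly thresholding Eq. (4) gives the following.

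**Lemma IV.1.** *For every $\varrho>\rho$ there is an $(A,B)$-selector of some constant depth with $A\ge256$ and $B\le(A/4)^{\varrho}$. It runs in time linear in the size of the view.*

### B. Complete Algorithm and Analysis

BASS maintains a list $\mathcal F$ of fresh, colored nodes. To *grow* a node for $\ell$ levels is to run breadth-first search from it, accepting only previously unseen nodes as children. Children inherit colors, and the last level stays fresh. There are two list operations.

- $\mathrm{Advance}(\mathcal F)$ grows each node of $\mathcal F$ in turn to the selector's depth, and returns all selected nodes.
- $\mathrm{Meet}(\mathcal F)$ probes all of $\mathcal F$, and returns the previously unseen nodes adjacent to list nodes of two different colors.

**Algorithm 1: BASS**

*Input:* seed $v_s$, size $k$, an $(A,B)$-selector, and constants $t_0,R_0,R_1,\gamma'$.

1. Grow $v_s$ for $R_0$ levels, giving each of its neighbors a different color. Let $\mathcal F$ be the last level, and set $t\leftarrow t_0$.
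2. While $t\le\gamma'k$:
   - Let $j$ be the least integer with $(A/4)^j\ge8\sqrt{k/t}$.
   - Repeat $j$ times: $\mathcal F\leftarrow\mathrm{Advance}(\mathcal F)$.
   - Set $H\leftarrow\mathrm{Meet}(\mathcal F)$. If $|H|<4t$, return $\{v_s\}$.
   - Set $t\leftarrow2t$. Let $\mathcal F$ consist of $2t$ nodes of $H$, split equally into two colors.
3. Grow all nodes of $\mathcal F$ simultaneously for $R_1$ levels.
4. Return the 2-edge-connected component of $v_s$ in the explored graph.

The algorithm also returns $\{v_s\}$ if it exceeds its time budget.

Each pass of the loop, called a *stage*, expands about $t$ members into two noisy lists with about $\sqrt{kt}$ members each. Their meeting points form a clean list of twice the starting size. Noise therefore does not accumulate from one stage to the next.

**Theorem IV.2.** *Fix $\eta>0$ and $\varrho>\rho$ with $\varrho\ne2$. With the selector of Lemma IV.1 and suitable constants, BASS runs on $\mathcal G^\infty$ in time $O(k^{\max\{1,\varrho/2\}})$ and always outputs a subset of $\mathcal C$. For large $k$, the output has at least $(\beta(a)-\eta)k$ nodes with probability at least $\beta(a)-\eta$.*

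## V. A Matching Lower Bound

We first consider searches of the planted tree. A *search* starts at $o$ and reveals nodes one at a time, each a child of an earlier node. It may use independent randomness and the attributes and child counts of revealed nodes. Let $M_w$ be the number of revealed nodes in the subtree at $w$, including $w$.

**Lemma V.1.** *Suppose that $\kappa<\infty$, and let $M\to\infty$. The attributed tree determines a set of* plausible *nodes with the following properties for every search that reveals at most $M$ nodes. W.h.p. every revealed member is plausible, and*
$$\mathbb E\sum_{w\text{ plausible member}}M_w^{1/\rho}=\tilde O(M^{1/\rho}).\tag{5}$$

In particular, a search reveals $\tilde O(M^{1/\rho})$ members w.h.p. While this is much smaller than $\sqrt k$, a crawler is unlikely to find a cycle in the target. It may still find many cycles in other blocks, and those cycles carry information. The weights $M_w^{1/\rho}$ in Eq. (5) let us show that this information does not help.

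**Theorem V.2.** *Suppose that $\kappa<2$, and fix $\epsilon>0$. A crawler that makes at most $k^{\rho/2-\epsilon}$ probes on $\mathcal G^\infty$ sees at most $\sqrt k$ members w.h.p.*

## VI. When Attributes Restore Locality

Write $\psi(x)=x-1-\ln x$ and $\tau=\tau_2=a^2/d$. We focus on $\tau<1$, the region below the Kesten–Stigum bound. There, $n\ge k^{\ln d/\ln a+\delta}$ makes Theorem III.1 applicable to every admissible pair $P,Q$.

**Lemma VI.1.** *For $p\in(1,2]$, we have $\Lambda(p)\ge\tau_p\chi_p$. If $\tau_p\le1$ and $\ln\chi_p\le\psi(\tau_p)$, then $\Lambda(p)\le1$. If $\ln\chi_2>\psi(\tau)$, then $m(2)=\infty$.*

Since $\chi_2=1+\chi^2(P\|Q)$, the next result is the threshold announced in Section I.

**Theorem VI.2.** *Fix $\tau<1$, $P$ and $Q$.*

1. *If $\ln\chi_2<\psi(\tau)$, then $\xi>1$ for all $1<a<d$ with $a^2/d=\tau$.*
2. *If $\ln\chi_2>\psi(\tau)$, then $\kappa>2$ for all such $a,d$ with $d$ large enough.*

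When the structure is much weaker, the transition is abrupt and occurs beyond this threshold.

**Theorem VI.3.** *Let $P=N(\mu,1)$ and $Q=N(0,1)$ with $\mu\ge0$, and suppose that $d\ge21a^4$. There is a finite $\mu_c$ with $\mu_c^2>\psi(\tau)$ such that*
$$\xi(\mu)\ge\xi(\mu_c)>1\ \text{ for }\mu\le\mu_c,\qquad \kappa(\mu)>2\ \text{ for }\mu>\mu_c .$$
*If $d=a^g$ for a fixed $g>4$ and $a\to\infty$, then*
$$\mu_c\sim\sqrt{2\ln d}-\sqrt{2\ln a},\qquad \xi(\mu_c)\to\sqrt g/2 .$$

**A Running Example.** Take $a=2$ and $d=8$, so the conductance is $0.75$, and let $n\ge k^{3+\delta}$. Uninformative attributes give $\xi=3/2$. With Gaussian attributes, Theorem VI.2 shows that the cost stays polynomially superlinear for $\mu^2\le0.19$. For $\mu^2>\ln2$ we have $\tau_p\chi_p>1$ on $[1,2]$, so BASS runs in time $O(k)$.

## VII. Related Work

### A. Local Graph Clustering

Walk-based and flow-based methods [2]–[5] give conductance guarantees on arbitrary graphs. Statistical guarantees begin with Ha, Fountoulakis and Mahoney [6]. Yang and Fountoulakis [7] reweight edges by attribute similarity, assuming an attribute signal of $\omega(\sqrt{\log n})$ noise standard deviations. Back de Luca, Fountoulakis and Yang [8] treat noisy labels at growing degree. These works allow an arbitrary graph outside the target, which we do not. In exchange, we handle constant degree and constant signal, and we bound all algorithms from below.

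The combination of attributes with a two-sided meeting was suggested to us by [1]. Collisions at the birthday scale are a standard tool in expansion testing [17] and in sublinear clustering at low conductance [18].

### B. Community Recovery

Chin, Mossel, Sohn and Wein [9] recover communities globally below the Kesten–Stigum bound when there are polynomially more than $\sqrt n$ blocks. Block models with side information are studied in [10], [14], and query-limited recovery under other access models in [15], [16].

The closest precedents for Theorem VI.2 are the belief propagation thresholds for one hidden community. They are due to Montanari [11], Hajek, Wu and Xu [12], and, with side information, Saad and Nosratinia [13]. Eq. (1) is a belief propagation recursion, and the case $p=2$ of Lemma VI.1 is the degree-balanced analogue of their calculation. Their converses concern estimates made from a tree-like neighborhood. Theorem III.1 concerns arbitrary adaptive algorithms and gives the cost on both sides of the threshold.

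### C. Search in Noisy Trees

Rényi-type exponents govern the work of sequential decoding [19], [20], which also has a bidirectional form [21]. Our Hölder argument is in the spirit of Arıkan's guessing inequality [20]. Arias-Castro et al. [22] detect one planted path in a tree, and the expression for $\mu_c$ in Theorem VI.3 formally reduces to their threshold at $a=1$. The embedded branching process in Lemma IV.1 is a classical device for branching random walks [23].

## VIII. Conclusion

We have determined the exponent of seeded recovery in a sparse attributed block model with $n\ge k^{2\xi+\delta}$. The exponent is set by the Rényi divergences of attributed neighborhoods. Attribute preprocessing cannot lower it, and it can change discontinuously with the signal. The results are asymptotic, and the constants in BASS are large. Larger blocks, and models in which each outside block has its own attribute law, remain open.

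## Appendix: Theoretical Proofs

We use four standard facts. Here $S_j$ is a sum of $j$ i.i.d. real variables.

- **Cramér's theorem [25].** $\frac1j\ln\Pr[S_j\ge jx]\to\inf_{u\ge0}(\ln\mathbb Ee^{uS_1}-ux)$.
- **Kolmogorov–Rogozin inequality [26].** If $S_1$ is not constant, then $\sup_x\Pr[x\le S_j\le x+h]=O(h/\sqrt j)$ for $h\ge1$.
- **Harris's inequality [27].** Under a product measure on bits, conditioning on a decreasing event cannot raise the probability of an increasing event.
- **Mecke's formula [24].** For a Poisson process $\Pi$ with intensity $\nu$ and $f\ge0$, we have $\mathbb E\sum_{x\in\Pi}f(x,\Pi-\delta_x)=\int\mathbb Ef(x,\Pi)\,d\nu(x)$.

Applying Mecke's formula at each level of a root path gives, for $f\ge0$,
$$\mathbb E_{\mathbb Q}\sum_{|v|=j}f(\mathcal T_0,\dots,\mathcal T_j)=d^j\!\int\! f\,d\mathbb Q^{\otimes(j+1)},\qquad
\mathbb E_{\mathbb P}\!\!\sum_{\substack{|v|=j\\ v\text{ member}}}\!\!f(\mathcal T_0,\dots,\mathcal T_j)=a^j\!\int\! f\,d\mathbb P^{\otimes(j+1)}.\tag{6}$$
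In both formulas, each path node has a uniform position among its siblings.

### 1) Proof of Lemma III.2

*Part 1.* We allow the crawler up to $T$ *jumps* as well. On $\mathcal G$, a jump returns a uniform unseen non-member. On $\mathcal G^\infty$, it returns a node in the first block of a new, independent block tree without members. In either graph, the number of seen nodes has second moment $O(T^2)$.

Map the target block of $\mathcal G^\infty$ bijectively onto $\mathcal C$, seed to seed. Map every other block by an independent uniform bijection onto an independent uniform non-target block of $\mathcal G$. This map $\iota$ is independent of the run on $\mathcal G^\infty$. It is therefore injective on seen nodes, except with probability $O(T^2/n)$.

Suppose the runs agree so far, and $v$ is probed. Inside its block, use the same coins for pairs that are unexamined in both graphs. A discrepancy there requires a newly seen node of $\mathcal G^\infty$ whose image was already seen, which violates injectivity. The same holds for jumps.

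The images of the new bridge endpoints form a Poisson process with rate $(d-a)/(n-k)$ on each non-member. In $\mathcal G$, each unprobed node outside the block of $\iota(v)$ is a neighbor with probability $(d-a)/n$. Comparing node by node, these laws differ by $O((k+T)/n)$ in total variation. Corresponding nodes receive equal attributes. The total failure probability is $O(T(T+k)/n)=o(1)$.

*Part 2.* View $\mathcal G$ as an unnamed graph whose nodes are assigned to the rows of the attribute matrix $X$. The unnamed graph is independent of $X$ and of this assignment. Let $\hat P$ be the law on rows proportional to $L(X_i)$. Given $X$, the members' rows are $k$ independent draws from $\hat P$, conditioned to be distinct. The other rows are assigned uniformly.

The moment assumption and the law of large numbers give $\omega:=\max_i\hat P(i)\le n^{-1+c/2}$ w.h.p. We now modify the experiment twice.

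First, draw the $k$ member rows independently from $\hat P$, and hand them out as members are seen. Give an independent uniform row to each non-member seen through an edge. Answer a probe of an unused row by a jump followed by a probe.

By exchangeability, this can be coupled with the original experiment unless a drawn row coincides with another drawn row or with the row of a jump. Undisclosed draws are independent of the past. A coincidence therefore has probability $O((T+k)^2\omega)=o(1)$. For the same reason, the rows of unseen members contribute at most $k\omega|S|$ to $|S\cap\mathcal C|$ in conditional expectation. Hence
$$\mathbb EF_1(S)\le2\,\mathbb EN/k+o(1).$$

Second, we generate these rows without knowing memberships. Let $\Phi$ be the distribution function of $L$ under $Q$, and let $\hat\Phi$ be its empirical version in $X$. Given an attribute $x$ independent of $X$, let $u$ be the $\Phi$-quantile of $L(x)$, randomized at atoms. Output the row whose value of $L$ has rank $\lceil nu\rceil$.

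If $x\sim Q$, this row is exactly uniform. If $x\sim P$, then $u$ has density $\Phi^{-1}$, while $\hat P$ corresponds to a density proportional to $\hat\Phi^{-1}$. The total variation error is at most $\int|\Phi^{-1}-\hat\Phi^{-1}|=\int|\Phi-\hat\Phi|$. Its expectation is at most
$$n^{-1/2}\int_0^\infty\!\sqrt{1-\Phi}\;+\;k(1+\chi_2)/n=O(n^{-1/2}),$$
where the second term accounts for the member rows of $X$. Over $k$ members, the error is $O(k/\sqrt n)=o(1)$.

A crawler with jumps can thus sample its own matrix $X$, convert the attributes it reads into rows, and run the algorithm. Part 1 transfers it to $\mathcal G^\infty$. There, jumps lead to independent graphs without members, which the crawler can generate itself. ∎

### 2) Proof of Lemma IV.1

Put $p=\varrho/(\varrho-1)$, so that $p<\kappa$. The open sets $\{\Lambda_r>1\}$ increase with $r$ and cover $[1,p]$. Fix $r\ge1$ such that the convex function $G=\ln\Lambda_r$ is positive on $[1,p]$. Set
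$$\lambda=\max\{0,-G'(p)\},\qquad f=\inf_{u\ge1}\,[G(u)+\lambda(u-1)].$$
If $\lambda=0$, then $f=\min_{[1,p]}G>0$. Otherwise $f=G(p)+\lambda(p-1)$. In both cases $f>\lambda(p-1)$, so
$$f>0,\qquad f+\lambda<\varrho f.\tag{7}$$

Consider the rule that selects a node of depth $j+r$ when its ancestor $v$ of depth $j$ has $W_v\ge e^{-\lambda j}$. It uses only the $(j+r)$-view. Let $A_0$ be its expected number of selected members under $\mathbb P$, and let $B_0$ be its expected number of selected nodes under $\mathbb Q$.

By Eq. (6), $A_0=a^{j+r}\Pr[S_j\ge-\lambda j]$, where the steps are distributed as $\ln(\theta Z_r)$ under $\mathbb P$. Since $a\,\mathbb E_{\mathbb P}(\theta Z_r)^{u-1}=\Lambda_r(u)$, Cramér's theorem gives $A_0=e^{fj+o(j)}$. Eq. (6) also gives
$$B_0\le d^re^{\lambda j}\,\mathbb E_{\mathbb Q}\sum_{|v|=j}W_v\mathbf 1\{W_v\ge e^{-\lambda j}\}=\theta^{-r}e^{\lambda j}A_0 .$$
By Eq. (7), we can fix $j$ with $A_0>1$ and $B_1:=\max\{A_0,B_0\}<A_0^{\varrho}$.

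Apply the rule recursively at the selected nodes, for $h$ rounds in total. The selected members form a Galton–Watson process with mean $A_0$ and finite variance. By the Paley–Zygmund inequality, round $h$ has at least $A_0^h/2$ members with probability at least some $c>0$ independent of $h$.

A member yields at most $d^{j+r}$ selected non-members in expectation, and a non-member yields $B_0$. The expected number of all nodes selected in round $h$ is therefore at most $(1+hd^{j+r})B_1^h$.

Put $B=\lceil2(1+hd^{j+r})B_1^h/c\rceil$. The selector returns the nodes of round $h$ if there are at most $B$ of them, and returns nothing otherwise. By Markov's inequality, $A\ge cA_0^h/4$. Since $B_1<A_0^\varrho$, a large $h$ gives $A\ge256$ and $B\le(A/4)^\varrho$. The scores are computed from Eq. (1) in a constant number of passes over the view. ∎

### 3) Proof of Theorem IV.2

*No false positives.* Let $K$ be the current 2-edge-connected component of $v_s$ in the explored graph. Edges between blocks are bridges, so $K\subseteq\mathcal C$.

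Every node $z$ returned by Meet lies in $K$. To see this, trace its two differently colored neighbors back through the search trees. The two paths are disjoint. In the first stage they close a cycle through $v_s$. In later stages they place $z$ on a simple path between two nodes of $K$, and such a path contains no bridge.

*One selection.* Condition on the past, including the memberships of seen nodes. Pairs of unprobed nodes are still unexamined, and BASS has not read the attributes of fresh nodes.

Let $\ell$ be the selector's depth. Suppose a fresh member is grown when at most $\gamma k$ members have been seen. Couple the offspring counts with Poisson variables node by node. The grown tree, with its memberships, is within total variation $a\gamma\ell d^\ell+o(1)$ of the planted $\ell$-view. For small $\gamma$, the number of selected members thus lies in $[0,B]$ and has conditional mean in $[A/2,2A]$.

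Fix such a $\gamma\le1/2$, also small enough that $a(1-\gamma)>1$ and
$$(1-\gamma)\,\beta(a(1-\gamma))>\beta(a)-\eta/2.\tag{8}$$
We say that the run *overflows* if more than $\gamma k$ members have been seen before a growth or a Meet in the loop, or at the end of the loop. For the analysis of correctness, we stop the run at an overflow.

*One stage.* Suppose a color contains $N$ members. By Chebyshev's inequality for martingale differences, the probability that Advance finishes without overflow and leaves that color with fewer than $NA/4$ members is at most $16B^2/(A^2N)$.

Suppose two colors start a stage with at least $t$ members each. Summing these bounds, both reach $N=\lceil8\sqrt{kt}\rceil$ members, barring overflow, except with probability $O(1/t)$.

Take $\gamma'\le(9a)^{-2}$, so that $aN/k\le1$. Each of the at least $k/2$ unseen members is then independently adjacent to both colors with probability at least $(N/2k)^2\ge16t/k$. Hence $|H|\ge4t$ except with probability at most $1/(2t)$.

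As $t$ doubles, all stages succeed, barring overflow, except with probability $O(1/t_0)$. Fix $t_0$ to make this at most $\eta/5$.

*The start.* With probability $\beta(a)$, two member children of the root have infinite member subtrees. Their generation sizes then tend to infinity almost surely. Fix $R_0$ so that two colors start with at least $t_0$ members each, with probability at least $\beta(a)-\eta/5-o(1)$.

*Overflow.* Probing a non-member reveals no new member. Growing or probing a listed member reveals $O(1)$ members in expectation. We also have $2A\le(A/4)^{3/2}$ and $(A/4)^j\le2A\sqrt{k/t}$. A stage that starts with $n_0$ listed nodes therefore reveals
$$O\big(n_0(2A)^j\big)=O\big(n_0(k/t)^{3/4}\big)$$
members in expectation before it ends or is stopped.

The first stage contributes $o(k)$. Later stages have $n_0=2t$ and contribute $O(\gamma'^{1/4}k)$ together. By Markov's inequality, a small $\gamma'$ makes the overflow probability at most $\eta/5$.

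*The last step.* After a successful loop, $\mathcal F\subseteq K$ has at least $\gamma'k$ fresh nodes. The set $\mathcal U$ of unseen members has at least $(1-\gamma)k$ nodes. All pairs in $\mathcal U\cup\mathcal F$ are unexamined.

Call $u\in\mathcal U$ *good* if it has two paths to $\mathcal F$ of length at most $R_1$, with interiors in $\mathcal U$, that share only $u$. Line 3 explores both paths, so every good node is output.

Shrink $\mathcal U$ and $\mathcal F$ to the sizes just stated. The neighborhood of $u$ in $\mathcal U$ converges to a $\mathrm{Poi}(a(1-\gamma))$ tree, in which each node independently has $\mathrm{Poi}(a\gamma')$ neighbors in $\mathcal F$. An infinite subtree almost surely has such a neighbor. For large $R_1$, the limiting probability that $u$ is good is therefore at least $\beta(a(1-\gamma))-\eta/4$.

Bounded-depth neighborhoods of two nodes are asymptotically independent. Chebyshev's inequality and Eq. (8) give at least $(\beta(a)-\eta)k$ good nodes w.h.p.

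*Running time.* Each probe exposes at most $d$ new edges in expectation, and each edge is read at most twice. A stage thus has expected cost $O(n_0B^j)=O(n_0(k/t)^{\varrho/2})$. The sum over stages is geometric. It is $O(k)$ for $\varrho<2$ and $O(k^{\varrho/2})$ for $\varrho>2$.

Line 3 costs $O(k)$ in expectation, and Line 4 is linear in the explored graph. A budget of $5/\eta$ times the expected total adds failure probability at most $\eta/5$. The success probability is at least $\beta(a)-4\eta/5-o(1)$. ∎

### 4) Proof of Lemma V.1

Since $\Lambda(\kappa)\le1$, the martingale $Z_r$ is bounded in $L^\kappa(\mathbb Q)$. It converges almost surely and in $L^\kappa$ to $Z=d\mathbb P/d\mathbb Q$, which satisfies Eq. (1). Use $Z$ in Eq. (4), and put $U_v=W_vZ^v$. By Eq. (6), every function $f\ge0$ of the attributed tree and a node satisfies
$$\mathbb E_{\mathbb P}\sum_{v\text{ member}}f(v)=\mathbb E_{\mathbb Q}\sum_vU_vf(v).\tag{9}$$
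The function $f$ may also depend on the search's independent randomness.

Call $w$ *plausible* if $M^{-2\rho}\le W_v\le M$ for every $v$ on its root path, including $w$.

*Revealed members are plausible.* If $v$ is a child of $u$, Eq. (1) gives $U_u=U_v+\frac{1-\theta}{\theta}W_v$. As $U_o=Z$, we get $W_v\le\theta Z/(1-\theta)$ for all $v\ne o$. So the upper bound holds everywhere w.h.p.

By Eq. (9), the expected number of revealed members with $U_v<M^{-2}$ is at most $1/M$. When a member is about to be revealed, its subtree is unexamined and has law $\mathbb P$. Moreover $\mathbb P[Z>x]\le m(\kappa)x^{1-\kappa}$. By a union bound, w.h.p. all revealed members have $Z^v\le M^{2/(\kappa-1)}$.

These two facts give $W_v\ge M^{-2\rho}$ for all revealed members. Ancestors of revealed members are revealed members, so the first claim follows.

*A moment bound.* Let $S_j$ have steps distributed as $\ln(\theta Z)$ under the law $Z^\kappa d\mathbb Q/m(\kappa)$. Put $I=[-2\rho\ln M,\ln M]$. By Eq. (6),
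$$\mathbb E_{\mathbb Q}\sum_{\substack{|w|=j\\ w\text{ plausible}}}U_w^\kappa=m(\kappa)\,\Lambda(\kappa)^j\,\Pr[S_0,\dots,S_j\in I].$$
The steps are not almost surely zero. Otherwise $\theta Z\in\{0,1\}$, and then $\Lambda(\kappa)=d\,\mathbb E_{\mathbb Q}[\theta Z]=a>1$.

From any starting point, the walk therefore leaves $I$ within $O(\ln^2M)$ steps with probability at least $1/2$. This is immediate for constant steps and follows from the Kolmogorov–Rogozin inequality otherwise. Using $\Lambda(\kappa)\le1$ and summing over $j$,
$$\mathbb E_{\mathbb Q}\sum_{w\text{ plausible}}(|w|+1)^\kappa U_w^\kappa=\tilde O(1).\tag{10}$$

*Conclusion.* At each depth, the numbers $M_w$ sum to at most $M$. Since $\rho>1$, we get $\sum_wM_w(|w|+1)^{-\rho}=O(M)$. By Eq. (9) and Hölder's inequality, the left side of Eq. (5) is at most
$$\Big(\mathbb E_{\mathbb Q}\sum_{w\text{ plausible}}(|w|+1)^\kappa U_w^\kappa\Big)^{1/\kappa}\Big(\mathbb E_{\mathbb Q}\sum_w\frac{M_w}{(|w|+1)^{\rho}}\Big)^{1/\rho}.$$
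By Eq. (10), this is $\tilde O(M^{1/\rho})$. ∎

### 5) Proof of Theorem V.2

We may assume $\epsilon<1$. Put $M=\lceil2d\,k^{\rho/2-\epsilon}\rceil$, so that $M^{2/\rho}/k=O(k^{-2\epsilon/\rho})$.

*Step 1: generating $\mathcal G^\infty$ lazily.* Let $a_k=-k\ln(1-a/k)=a+O(1/k)$. Number the nodes of each block by *positions* $1,\dots,k$.

To answer a probe of $v$, draw $\mathrm{Poi}(a)$ ordinary stubs, $\mathrm{Poi}(a_k-a)$ extra stubs and $\mathrm{Poi}(d-a)$ bridges. Each stub picks a uniform position in the block of $v$. It creates an edge unless that position is $v$ or was probed earlier. Parallel edges are merged. Each unexamined pair becomes an edge with probability $1-e^{-a_k/k}=a/k$, as required.

Draw the number of extra stubs when a node first appears, and call the node *flagged* if it has any. This has probability $O(1/k)$. Until a block has a flagged node or a repeated position, its explored part is a tree with $\mathrm{Poi}(a)$ offspring.

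*Step 2: a simulation that ignores memberships.* Take a planted tree. Independently of it, declare each edge *linked* with probability $\theta$, and give each node a uniform position and a number of extra stubs. A *group* is a component under linked edges. Its *top* is its node of least depth.

Answer the crawler's probes from the tree, revealing children one at a time. A group *breaks* when a newly revealed node in it is flagged or repeats the position of an earlier node of the group.

The simulation then *closes* the subtree at the group's top. It treats the groups in that subtree as non-target blocks. It continues there by Step 1, with fresh randomness and attribute law $Q$, and reveals no more tree nodes there. Any remaining children of the current probe in that subtree also receive fresh data. Revealed nodes outside closed subtrees are *open*.

Stop if more than $M$ tree nodes would be revealed. Child counts are $\mathrm{Poi}(d)$, so w.h.p. this does not happen. The simulation is a search in the sense of Lemma V.1.

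To compare it with Step 1, let the members form the target block. Give them a second, independent set of positions and extra stubs, which the simulation does not use. Let the other blocks be the components of non-members under linked edges. Each node then has $\mathrm{Poi}(a)$ children in its own block and $\mathrm{Poi}(d-a)$ children in new blocks.

A group whose top is a non-member is exactly such a block, and its subtree contains no member. Every other non-target block lies inside a group whose top is a member. The simulation is therefore an exact run on $\mathcal G^\infty$ until it is stopped or one of two events occurs:

- $E_1$: in the second set, a revealed member is flagged or two revealed members share a position.
- $E_2$: a group whose top is a member breaks.

*Step 3: the event $E_1$.* By Lemma V.1 and Markov's inequality, w.h.p. the simulation reveals $N=\tilde O(M^{1/\rho})=o(\sqrt k)$ members. Given the run and the memberships, $E_1$ has probability $O(N^2/k)$. Hence $\Pr[E_1]=o(1)$.

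*Step 4: regular nodes.* Call a node *regular* if, for every $j$, it has at most $d^j\ln^2M$ descendants at distance $j$. Let $\phi_j$ be the log moment generating function of the $j$th generation size divided by $d^j$. Then $\phi_{j+1}(u)=d(e^{\phi_j(u/d)}-1)$. By induction, $\phi_j(u)\le u+4u^2/(d-1)$ for small $u\ge0$. Doob's inequality and a union bound show that w.h.p. every revealed node is regular.

Write $|yu|$ for the distance between $y$ and $u$. If $y$ is regular, then
$$\sum_{\substack{u\text{ revealed}\\ \text{in the subtree at }y}}(|yu|+1)\theta^{|yu|}\le\sum_{j\ge0}(j+1)\theta^j\min\{M_y,\,d^j\ln^2M\}=\tilde O(M_y^{1/\rho}).\tag{11}$$
For the last step, split the sum at $j=\log_dM_y$, and use $\ln a/\ln d\le1/\rho$. Here $\tilde O$ hides powers of $\ln M$.

*Step 5: the event $E_2$.* Condition on the attributed tree and its memberships. Condition also on the past of the simulation, which consists of the reveals, the closings and all data inside closed subtrees.

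The edge above a closed subtree is unlinked, so no group contains both open and closed nodes. The only information about the links and positions of open nodes is that no open group has broken. For fixed positions and flags, this event is decreasing in the links. By Harris's inequality, any $j$ specified edges between open nodes are all linked with conditional probability at most $\theta^j$.

Let $v$ be the next node revealed. Its link, position and flag are independent of the past. Let $w$ be a node on its root path, and write $[w,u]$ for the edge set of the path from $w$ to $u$. The conditional probability that $v$ breaks a group with top $w$ is at most
$$O(1/k)\sum_u\theta^{|[w,u]\cup[w,v]|}.$$
The sum ranges over revealed nodes in the subtree at $w$, and the term $u=v$ accounts for the flag.

Suppose all nodes from $w$ to $v$ are regular. Group the terms by the last common node of the two paths, and apply Eq. (11) at that node. The bound becomes
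$$(|wv|+1)\,\theta^{|wv|}\,\tilde O(M^{1/\rho}/k).$$
Summing over revealed $v$, with Eq. (11) applied at $w$, gives $M_w^{1/\rho}\,\tilde O(M^{1/\rho}/k)$.

W.h.p. all revealed nodes are regular and all revealed members are plausible. By Eq. (5),
$$\Pr[E_2]\le o(1)+\tilde O(M^{1/\rho}/k)\;\mathbb E\!\!\sum_{w\text{ plausible member}}\!\!M_w^{1/\rho}=o(1)+\tilde O(M^{2/\rho}/k)=o(1).$$
So w.h.p. the simulation is exact and sees $o(\sqrt k)$ members. ∎

### 6) Proof of Theorem III.1

We may assume $\epsilon<\delta/4$, so Lemma III.2 applies to $T=O(k^{\xi+\epsilon})$.

For Part 1, choose $\varrho\in(\rho,2)$ if $\kappa>2$, and $\varrho=\rho+\epsilon$ otherwise. BASS is a crawler once it shuffles its neighbor lists. Apply Theorem IV.2 with $\eta/2$, followed by Lemma III.2(1).

For Part 2, Lemma III.2(2) reduces the claim to $\mathbb EN=o(k)$. If $\xi=1$, then $\mathbb EN\le1+dk^{1-\epsilon}$. If $\xi>1$, then $\kappa<2$, and the claim follows from Theorem V.2 and $N\le k$. ∎

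### 7) Proof of Lemma VI.1

The first claim follows from $m_1(p)=\chi_p$.

Let $\varphi(z)=z^p-1-p(z-1)$. The function $\theta^p\varphi(z)-\varphi(1-\theta+\theta z)$ and its derivative vanish at $z=1$. For $z>0$, its second derivative is
$$p(p-1)\theta^2\big[(\theta z)^{p-2}-(1-\theta+\theta z)^{p-2}\big]\ge0 .$$
The function is therefore nonnegative, and it is identically zero when $p=2$. Since $\mathbb E_{\mathbb Q}Z_r=1$, Eq. (2) gives
$$m_{r+1}(p)\le\chi_p\exp\big(\tau_p(m_r(p)-1)\big),\quad\text{with equality for }p=2.\tag{12}$$
Under the hypotheses of the second claim, induction gives $m_r(p)\le1/\tau_p$ for all $r$.

Finally, if $m=m(2)$ is finite, then $\ln\chi_2=\ln m-\tau(m-1)$. The maximum of the right side over $m>0$ is $\psi(\tau)$. ∎

### 8) Proof of Theorem VI.2

In Part 1, continuity gives a $p<2$ with $\tau_p<1$ and $\ln\chi_p<\psi(\tau_p)$. By Lemma VI.1, $\kappa<2$.

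In Part 2, Eq. (12) shows that $m_r(2)$ depends only on $r$, $\tau$ and $\chi_2$. By Lemma VI.1, we can fix $r$ with $\tau m_r(2)>1$. Expanding the cube in Eq. (2) gives
$$m_{i+1}(3)\le\chi_3\exp\big(3\tau m_i(2)+\tau m_i(3)\big),$$
so $m_r(3)$ is bounded independently of $d$. By log-convexity of moments, for $1\le p\le2$,
$$m_r(p)\ge m_r(2)^{3-p}\,m_r(3)^{p-2}.$$

Put $p_d=\ln d/\ln(d/a)$, which tends to $2$ as $d\to\infty$. For $p<p_d$ we have $\Lambda(p)\ge\tau_p>1$. For $p\in[p_d,2]$ and large $d$, we have $\Lambda(p)\ge\tau m_r(p)>1$. Thus $\Lambda>1$ on $[1,2]$, and $\kappa>2$. ∎

### 9) Proof of Theorem VI.3

Here $\ln\chi_p=p(p-1)\mu^2/2$. For $0\le c\le1$, the channel $x\mapsto cx+\sqrt{1-c^2}\,N(0,1)$ preserves $Q$ and replaces $\mu$ by $c\mu$. By Jensen's inequality, $\Lambda(p)$ is nondecreasing in $\mu$. By Fatou's lemma each $\Lambda_r$, and hence $\Lambda$, is lower semicontinuous in $(\mu,p)$.

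The set $\{(\mu,p):\mu\ge0,\ 1\le p\le2,\ \Lambda(p)\le1\}$ is therefore closed, and it contains $(0,2)$. On this set $\tau_p\chi_p\le1$, which forces $p\ge\ln d/\ln(d/a)>1$ and bounds $\mu$. Let $\mu_c$ be its largest first coordinate. Then $\kappa(\mu)>2$ for $\mu>\mu_c$, and $\kappa(\mu)\le\kappa(\mu_c)\le2$ for $\mu\le\mu_c$.

For $p\le2$ close to $2$, Lemma VI.1 gives $\mu_c^2\ge h(p):=2\psi(\tau_p)/(p(p-1))$. We have $h(2)=\psi(\tau)$ and
$$h'(2)=(1-\tau)\ln\frac da-\frac32\psi(\tau)<\ln\frac da-\frac32\Big(\ln\frac d{a^2}-1\Big)=\frac12\ln\frac{e^3a^4}{d}<0 .$$
Hence $\mu_c^2>\psi(\tau)$. By Lemma VI.1, $\Lambda(2)=\infty$ at $\mu_c$. So $\kappa(\mu_c)<2$ and $\xi(\mu_c)>1$.

Now let $d=a^g$. Write $\mu^2=2\sigma\ln a$, $\mu_c^2=2\sigma_c\ln a$ and $\varrho=p/(p-1)$. A direct calculation gives
$$\ln(\tau_p\chi_p)=p(p-1)\,\big(\varrho+g/\varrho-g-1+\sigma\big)\ln a.\tag{13}$$
Take $\varrho=\sqrt g>2$ and fix $\sigma<(\sqrt g-1)^2$. For large $a$, Eq. (13) is at most $-1$. Then $\tau_p\le1$ and $\ln\chi_p\le\psi(\tau_p)$, so $\Lambda(p)\le1$. This shows that $\liminf\sigma_c\ge(\sqrt g-1)^2$.

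Conversely, $\tau_\kappa\chi_\kappa\le1$ at $\mu_c$. With $\rho_c=\rho(\mu_c)$, Eq. (13) gives
$$2\sqrt g\le\rho_c+g/\rho_c\le g+1-\sigma_c\le2\sqrt g+o(1).$$
Therefore $\sigma_c\to(\sqrt g-1)^2$ and $\rho_c\to\sqrt g$, which are the two claimed limits. ∎
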